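# Sparsity Budget versus Sample Size in Exact Projection Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers estimating $k$ principal components, each with at most $s$ non-zero entries, by projection deflation. Every stage solves a $\gamma$-sparse PCA problem exactly on $n$ Gaussian samples, and we ask how much a budget $\gamma$ larger than $s$ helps. For $16\le s\le\gamma\le ks$ and eigengaps $\Delta$ below a fixed inverse polynomial in $ks$, we show that the worst-case sample size is $\Delta^{-\Theta(ks/\gamma)}$, up to a factor logarithmic in the dimension. The lower bound holds at constant accuracy, for covariance matrices with condition number at most 4 and nearly disjoint supports. In this regime, polynomially many samples suffice only if each estimate may use $\Omega(ks)$ coordinates. We also show that, given $\Delta$, a spectral shift achieves polynomial sample complexity already at $\gamma=s$.

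## 1. Introduction

Sparse principal component analysis (PCA) remains consistent in high dimensions, where standard PCA does not (Johnstone & Lu, 2009). Many sparse PCA methods compute one principal component (PC). Further PCs are then obtained by deflation: the estimates found so far are projected out of the data and the method is run again (d'Aspremont et al., 2007; Mackey, 2008).

Yang & Xu (2015) analyzed this approach for streaming data. They recommend deflation when the $k$ leading PCs are $s$-sparse with nearly disjoint supports, since their joint row-truncated estimator would then have to keep about $ks$ coordinates. Their Theorem 2 allows any sparsity budget $\gamma\ge s$, but its tolerances shrink so quickly from stage to stage that the sample size contains a factor $(k!)^2$. A larger budget only worsens their bound. It is natural to suspect that the factorial comes from the analysis, and that a good solver with some slack, say $\gamma=100s$, would avoid it.

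Results without sparsity support this suspicion. Dense projection deflation loses only polynomial factors (Allen-Zhu & Li, 2016), and it loses nothing when accuracy is measured by explained variance (Jambulapati et al., 2024). Liao et al. (2024) obtained exponential bounds for inexact Hotelling deflation, but these are upper bounds. In the sparse setting, Asteris et al. (2015) showed that greedy extraction of components with disjoint supports can lose explained variance. Closest to our work, Kumar et al. (2026) showed that one slightly inexact deflation step can make the leading eigenvector dense. This prevents a direct induction, but it does not show that later estimates are inaccurate. We know of no earlier result that determines how the sample size depends on the budget.

In this paper we determine that dependence, for small eigengaps, when each stage is solved exactly with the same number of samples. A budget $\gamma$ lets a stage cancel the errors of about $\gamma/s$ predecessors, so errors are amplified at most once every $\gamma/s$ stages. Our main result is that this is all the budget achieves in the worst case. We construct a spike model in which ordinary sampling noise leads the solver to spend its entire spare budget on coordinates that amplify the error. After $\Theta(ks/\gamma)$ rounds of amplification, it returns a vector almost orthogonal to all $k$ PCs.

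**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. A vector is $s$-sparse if it has at most $s$ non-zero entries. The orthogonal projector onto the column space of $X$ is $\Pi_X$. The constants $c_0,C,C_0,C_1$ are universal.

## 2. Problem Setup

**Spike model.** We observe independent samples $x_t\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma=AA^\top+\sigma^2I$ and the rank of $A$ may exceed $k$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_p$.

For $0<\Delta\le1/2$, the class $\mathcal M(k,s,\Delta)$ consists of those $\Sigma\preceq2I$ for which $u_1,\dots,u_k$ are $s$-sparse and
$$\lambda_i-\lambda_{i+1}\ge\Delta,\qquad i=1,\dots,k.$$

**Sampling.** Stage $i$ uses the empirical covariance $\hat\Sigma_i$ of a prespecified set of $n$ samples. The sets may be consecutive blocks of a stream, or they may coincide. We write $W_i=\hat\Sigma_i-\Sigma$.

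**Error.** For $Q=[q_1,\dots,q_k]$ and $U_k=[u_1,\dots,u_k]$, let $\mathrm{dist}(Q,U_k)=\|\Pi_Q-\Pi_{U_k}\|$. If $Q$ has full rank, this is the sine of the largest principal angle, the distance used by Yang & Xu (2015).

## 3. Algorithm

Algorithm 1 is the deflation scheme of Yang & Xu (2015) with its inner power iteration replaced by exact maximization. This is the optimization problem that the truncated power method of Yuan & Zhang (2013) approximates.

> **Algorithm 1** Projection Deflation with Budget $\gamma$
>
> **for** $i=1$ to $k$ **do**
> 1) Let $P_i=I-\sum_{j<i}q_jq_j^\top$.
> 2) Let $q_i$ maximize $(P_ix)^\top\hat\Sigma_i(P_ix)$ over $\gamma$-sparse unit vectors $x$.
>
> **end for**

Algorithm 2 uses the same solver with a shift. Shifts are classical in eigenvalue computations (Wilkinson, 1965). The generalized deflation of Mackey (2008) is related, since maximizing a ratio of quadratic forms amounts to shifting by the optimal ratio.

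> **Algorithm 2** Shifted Projection Deflation
>
> **for** $i=1$ to $k$ **do**
> 1) Form $P_i$ as above, and let $\hat\lambda_i$ be the maximum value in Step 2 of Algorithm 1.
> 2) Set $\mu_i=\hat\lambda_i-\Delta/8$.
> 3) Let $q_i$ maximize $(P_ix)^\top(\hat\Sigma_i-\mu_iI)(P_ix)$ over $\gamma$-sparse unit vectors $x$.
>
> **end for**

Ties are broken by any measurable rule. Signs do not affect $P_i$, so we assume $\langle q_i,u_i\rangle\ge0$.

Our results also cover two other standard choices of $P_i$. With $Q_i=[q_1,\dots,q_{i-1}]$, these are the projector $I-\Pi_{Q_i}$ and the product $(I-q_1q_1^\top)\cdots(I-q_{i-1}q_{i-1}^\top)$. Indeed, we only use that
$$P_i=I-Q_iBQ_i^\top,\qquad \|B-I\|\le2\sqrt k\,\|Q_i^\top Q_i-I\|,\tag{1}$$
whenever the right side of the inequality is at most 1. In the three cases, $B^{-1}$ is respectively $I$, the matrix $Q_i^\top Q_i$, and the upper triangular part of that matrix.

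## 4. Performance Guarantees

### 4.1. Projection Deflation

We begin with the lower bound, which is our main result.

**Theorem 1.** *Let $16\le s\le\gamma$ and $0<\Delta\le(ks)^{-C}$. For every*
$$n\le\Delta^{-c_0ks/\gamma}$$
*there is $\Sigma\in\mathcal M(k,s,\Delta)$, of dimension $p\le13ks$, on which Algorithm 1 has $\mathrm{dist}(Q,U_k)\ge0.9$ with probability at least $0.9$. Moreover, $\Sigma\succeq I/2$, and every coordinate lies in the support of at most three of $u_1,\dots,u_k$.*

The exponent is correct up to a constant factor.

**Theorem 2.** *Let $\Sigma\in\mathcal M(k,s,\Delta)$, $\gamma\ge s$ and $0<\epsilon<1$. If*
$$n\ge\left(\frac{k\gamma}{\Delta}\right)^{C\lceil ks/\gamma\rceil}\frac{\log p}{\epsilon^2},$$
*then, with probability at least $1-p^{-10}$, Algorithm 1 satisfies $\|q_i-u_i\|\le\epsilon/\sqrt k$ for all $i$. In particular, $\mathrm{dist}(Q,U_k)\le\epsilon$.*

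**Remark 1.** For $16\le s\le\gamma\le ks$ and $\Delta\le(ks)^{-C}$, the worst-case sample size at constant accuracy is therefore $\Delta^{-\Theta(ks/\gamma)}$, up to the factor $\log p$. For example, fix $s$ and let $\Delta=(ks)^{-C}$. The budget $\gamma=100s$ requires $k^{\Theta(k)}$ samples, and $\gamma=s\sqrt k$ still requires $k^{\Theta(\sqrt k)}$. The sample size is polynomial exactly when $\gamma=\Omega(ks)$, which is the order of the budget that joint row truncation needs.

**Remark 2.** Theorem 1 concerns exact solvers, equal sample sizes and budgets across stages, and small eigengaps. Its instance depends on $n$. It does not cover the stochastic inner loop or the unequal block sizes of Yang & Xu (2015), nor their assumption $\lambda_i>2\lambda_{i+1}$, which forces an exponentially large condition number. It shows that even a perfect inner solver does not give their deflation scheme a polynomial guarantee on well-conditioned problems when $\gamma=o(ks)$.

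### 4.2. Shifted Deflation

The exponential cost is caused by the deflation rule. It is not inherent in using an $s$-sparse solver.

**Theorem 3.** *Let $\Sigma\in\mathcal M(k,s,\Delta)$, $\gamma\ge s$ and $0<\epsilon<1$. If $n\ge(k\gamma/\Delta)^C\epsilon^{-2}\log p$, then the conclusion of Theorem 2 holds for Algorithm 2.*

## 5. The Hard Instance

We first explain the mechanism. When the eigengaps are small, Algorithm 1 makes each new estimate almost orthogonal to the earlier ones, even at a large cost in accuracy. Suppose that an earlier estimate $q_j$ has error $y$ along $u_i$. Stage $i$ can restore orthogonality using coordinates on which $u_j$ has small weight $\delta$, but it must put a coefficient of order $y/\delta$ there. If a later PC has large weight on those coordinates, the error is passed on, multiplied by $1/\delta$.

With spare coordinates the solver could make a harmless repair instead. We therefore give every stage so many errors to repair that it can afford only the amplifying repair for each. Two clusters of nearly equal eigenvalues create the first such errors from sampling noise.

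**Parameters.** We treat $n\ge1/\Delta$ here, and smaller $n$ at the end of Section 6.3. For a sufficiently large constant $C_1$, put
$$\delta=\Delta^{1/(4C_1+40)},\quad \theta=\delta^6,\quad \omega=\delta^{C_1},\quad \eta=n^{-1/2},\quad T_\ell=\eta\,\delta^{-\ell-4}.$$
Let $L$ be the largest integer with $T_{L+1}\le\omega$. Then
$$\eta\le\sqrt\Delta=\delta^{20}\omega^2,\qquad T_L>\delta^2\omega,\qquad L\ge4.\tag{2}$$

Let $r=\lfloor s/16\rfloor$, and let $N$ be the largest integer with $s':=\gamma-2(N-1)r>12r$. Then $N\ge2$, $s'\le14r\le s$ and $2N\le32\gamma/s$.

Take $c_0=1/(32(4C_1+40))$. Since $\delta^{-L}\le\sqrt n$, the assumption of Theorem 1 gives $L\le ks/(64\gamma)$. Hence $2NL\le k/2$ and $\gamma\le ks$.

**Cells.** A cell is a set of coordinates, which we identify with its normalized indicator vector. All cells are disjoint. For each *row* $a\in\{1,\dots,N\}$, each $h\in\{0,1\}$ and each *layer* $\ell\in\{1,\dots,L\}$, we use:

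- a cell $f_{a,h}$ of size $2r$ and a cell $g_{a,h}$ of size $3r$;
- two cells $c^+_{\ell,a,h}$ and $c^-_{\ell,a,h}$ of size $r$;
- a padding cell $d_{\ell,a,h}$.

**Eigenvectors.** Define
$$
\begin{aligned}
b_{1,a,h}&=f_{a,h}+\delta^2g_{a,h},\\
b_{2,a,h}&=\big[(g_{a,0}-\delta^2f_{a,0})+(-1)^h(g_{a,1}-\delta^2f_{a,1})\big]/\sqrt2,\\
b_{\ell,a,h}&=(c^+_{\ell-2,a,h}-c^-_{\ell-2,a,h})/\sqrt2\qquad(3\le\ell\le L+1),\\
t_{\ell,a,h}&=(c^+_{\ell,a,h}+c^-_{\ell,a,h})/\sqrt2 .
\end{aligned}
$$
All the vectors $b$, $t$ and $d$ are mutually orthogonal. For $\ell\le L$, let
$$u_{\ell,a,h}=\nu_\ell\,(b_{\ell,a,h}+\delta\,t_{\ell,a,h}+\delta^2d_{\ell,a,h}),$$
where $\nu_\ell\in[1-\delta^2,1]$ gives unit length. Choose the size of each padding cell so that this vector has exactly $s'$ non-zero entries.

Ordered by $\ell$, then $h$, then $a$, these vectors are $u_1,\dots,u_{2NL}$. The vectors of layer 1 with a common value of $h$ form a *cluster*. The remaining $k-2NL$ leading eigenvectors are new cells of size one, and we call them *weak*.

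For convenience, also put $u_{L+1,a,h}=b_{L+1,a,h}$. These auxiliary vectors are orthogonal to $u_1,\dots,u_k$.

**Eigenvalues.** Let $V$ be the span of the cells, and let $\Pi$ be the projector onto $V^\perp$. Set $\lambda_{k+1}=1$ and, for $i\le k$,
$$
\lambda_i-\lambda_{i+1}=
\begin{cases}
\Delta&\text{if $u_i$ is weak},\\
\delta\theta&\text{if $u_i,u_{i+1}$ lie in the same cluster},\\
\theta&\text{otherwise}.
\end{cases}
$$
The covariance matrix is
$$\Sigma=I-\tfrac12\Pi+\sum_{i\le k}(\lambda_i-1)u_iu_i^\top.\tag{3}$$
This is a spike model with $\sigma^2=1/2$, $\lambda_1\le1+k\theta\le2$ and $p\le ks$. It belongs to $\mathcal M(k,s,\Delta)$, and each coordinate lies in at most three supports.

## 6. Proofs

### 6.1. A Quadratic Model of One Stage

Write $x[m]=\langle x,u_m\rangle$ and $y_{ji}=\langle q_j,u_i\rangle$. Fix a stage $i$ and a shift $\mu\in[0,\lambda_i)$, and let $\beta=\lambda_i-\mu$. Define
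$$
\Phi_i(x)=\beta\sum_{j<i}(x[j]+y_{ji})^2+\sum_{m>i}(\lambda_i-\lambda_m)(x[m]-\tau_{im})^2,
\qquad \tau_{im}=\frac{u_m^\top W_iu_i}{\lambda_i-\lambda_m}.
$$

**Lemma 1.** *Let $K\ge2$ and $K\ge k\gamma/\min\{\beta,\lambda_i-\lambda_{i+1}\}$. Suppose that $E\le K^{-C_0}$, $\|W_i\|_{\max}\le E$, and $\|q_j-u_j\|\le E$ for all $j<i$. Let $q$ maximize*
$$R(x)=(P_ix)^\top(\hat\Sigma_i-\mu I)(P_ix)$$
*over $\gamma$-sparse unit vectors, with $q[i]\ge0$. Then $\|q-u_i\|$ and $|R(q)-\beta|$ are at most $K^{C_0}E$. Moreover, every $\gamma$-sparse $x$ with $\|x-u_i\|\le E$ satisfies*
$$\Phi_i(q)\le\Phi_i(x)+K^{C_0}E^3.$$

*Proof.* Let $O^*$ hide factors $K^{O(1)}$. Every vector to which we apply $W_i$ below is $3k\gamma$-sparse, and for such vectors
$$|v^\top W_iv'|\le3k\gamma\|W_i\|_{\max}\|v\|\|v'\|.\tag{4}$$

Let $P^0=I-\sum_{j<i}u_ju_j^\top$. By (1), $\|P_i-P^0\|=O^*(E)$. Thus
$$R(x)=x^\top P^0(\Sigma-\mu I)P^0x+D(x,x),$$
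where the symmetric bilinear form $D$ is $O^*(E)$ on $2\gamma$-sparse unit vectors. The matrix $P^0(\Sigma-\mu I)P^0$ has top eigenpair $(\beta,u_i)$ and eigengap at least $1/K$. Also, $\|q-u_i\|^2\le2(1-q[i]^2)$. Hence $R(q)\ge R(u_i)$ gives
$$\|q-u_i\|^2/(2K)\le D(q-u_i,q+u_i)=O^*(E)\|q-u_i\|.$$
The first two claims follow.

Now let $x$ be a $\gamma$-sparse unit vector with $\|x-u_i\|=O^*(E)$. Put $z=Q_i^\top x$, $v=P_ix$ and $x_>=x-\sum_{j\le i}x[j]u_j$. Then $x[i]=1-O^*(E^2)$, and
$$
\begin{aligned}
z_j&=x[j]+y_{ji}+O^*(E^2),\\
v&=u_i-\textstyle\sum_{j<i}y_{ji}u_j+x_>+O^*(E^2),\\
\|v\|^2&=1-2z^\top Bz+\|Q_iBz\|^2=1-\|z\|^2+O^*(E^3).
\end{aligned}
$$
Substitute these into the identity $R(x)=\beta\|v\|^2-\sum_m(\lambda_i-\lambda_m)v[m]^2+v^\top W_iv$, and use (4). Up to a term independent of $x$, we obtain
$$R(x)=-\beta\sum_{j<i}(x[j]+y_{ji})^2-\sum_{m>i}(\lambda_i-\lambda_m)x[m]^2+2u_i^\top W_ix_>+O^*(E^3).$$
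Completing the square gives $R(x)=\text{const}-\Phi_i(x)+O^*(E^3)$.

Finally, normalizing a vector within distance $E$ of $u_i$ changes each of the three displayed terms by $O^*(E^3)$. The last claim therefore follows from $R(q)\ge R(x/\|x\|)$. ∎

### 6.2. Proofs of Theorems 2 and 3

By Bernstein's inequality and a union bound, with probability at least $1-p^{-10}$ we have $\max_i\|W_i\|_{\max}\le\zeta$, where $\zeta$ is a constant multiple of $\sqrt{\log p/n}$. Take $K=16k\gamma/\Delta$, $E=\zeta^{2/3}$ and $w=\lfloor\gamma/s\rfloor$.

We argue by induction on $i$, assuming $\|q_j-u_j\|\le E/\sqrt k$ for $j<i$. Put
$$\phi_i^2=\sum_{m>i}y_{im}^2,\qquad \alpha_i^2=\sum_{j<i}(y_{ij}+y_{ji})^2.$$
Since $|y_{ji}|\le\phi_j$ for $j<i$,
$$\|q_i-u_i\|\le\sqrt2\,\Big(\phi_i+\alpha_i+\sqrt k\max_{j<i}\phi_j\Big).\tag{5}$$

Apply Lemma 1 to the $\gamma$-sparse vector $x=u_i-\sum_{i-w<j<i}y_{ji}u_j$, which has $x_>=0$. Expanding the squares and using (4) gives
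$$\beta\alpha_i^2+\Delta\phi_i^2\le\beta\sum_{j\le i-w}y_{ji}^2+6k\gamma\zeta\phi_i+K^{C_0}\zeta^2.$$
Therefore
$$\beta\alpha_i^2+\frac\Delta2\phi_i^2\le\beta\sum_{j\le i-w}y_{ji}^2+O^*(\zeta^2).\tag{6}$$

*Algorithm 1.* Here $\beta=\lambda_i\in[\Delta,2]$. By (6),
$$\alpha_i+\phi_i\le K^{O(1)}\Big(\zeta+\max_{j\le i-w}\phi_j\Big),$$
where an empty maximum is zero. Iterating and using (5), we get $\|q_i-u_i\|\le K^{O(\lceil k/w\rceil)}\zeta$. Since $k/w\le2ks/\gamma$, the assumed sample size makes this at most $\min\{E,\epsilon\}/\sqrt k$. This closes the induction and proves Theorem 2.

*Algorithm 2.* Lemma 1 with $\mu=0$ gives $|\hat\lambda_i-\lambda_i|\le\Delta/16$. The shifted problem therefore has $\beta\in[\Delta/16,\Delta/4]$. Sum (6) over the stages up to $i$, and use $\sum_{m\le i}\sum_{j<m}y_{jm}^2\le\sum_{j\le i}\phi_j^2$. This yields
$$\sum_{j\le i}\phi_j^2\le\frac12\sum_{j\le i}\phi_j^2+O^*(\zeta^2).$$
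By (5) and (6), $\|q_i-u_i\|=O^*(\zeta)$, with an exponent independent of $i$. The induction closes as before, which proves Theorem 3. ∎

### 6.3. Proof of Theorem 1

Assume first that $n\ge1/\Delta$, and use the instance (3). Let $\kappa=ks$. We write $X\lesssim Y$ for $X\le\kappa^{O(1)}Y$ with a universal exponent, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. The constant $C$ of Theorem 1 is chosen last, so that $\sqrt\delta$ times any of these factors is small.

**The noise.** With probability at least $0.9$,
$$\|W_i\|\le\kappa^2\eta\ \text{ for all }i,\qquad |u_m^\top W_iu_i|\ge\kappa^{-4}\eta\ \text{ for all $i<m$ in the same cluster.}\tag{7}$$
Indeed, $\mathbb E\|W_i\|_F^2\le8p^2\eta^2$, so by Markov's inequality the first condition fails with probability at most $8k/\kappa^2\le1/32$.

For the second, $u_m^\top W_iu_i$ is distributed as $\eta\,G\sqrt{\lambda_i\lambda_m\chi_n^2/n}$, with $G$ standard normal. We have $\mathbb P(|G|\le2\kappa^{-4})\le2\kappa^{-4}$ and $\mathbb P(\chi^2_n\le n/4)\le4/n$. A union bound over at most $k^2$ pairs proves the claim. From now on we assume (7), and the argument is deterministic.

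**Lemma 2.** *Let $i=(\ell,a,h)$ with $\ell\le L$.*

*(a) The support of $q_i$ consists of the support of $u_i$ and some extra cells. If $\ell=1$, these are the cells $f_{a',h}$ with $a'\ne a$. If $\ell\ge2$, they are one cell from each pair $c^\pm_{\ell-1,a',h'}$ with $a'\ne a$ and $h'\in\{0,1\}$.*

*(b) For all $a'\ne a$ and $h'\in\{0,1\}$, we have $|\langle q_i,u_{\ell+1,a',h'}\rangle|\asymp T_\ell$.*

*(c) If $\ell\ge2$, then $\|q_i-u_i\|\lesssim T_\ell$. If $\ell=1$, then $\|q_i-u_i\|\lesssim T_3$, and $|y_{im}|\lesssim T_2$ for every $m$ in a later layer.*

*Proof.* We use induction on $i$, and check at the end that the hidden exponents do not grow.

*Step 1: a comparison inequality.* Apply Lemma 1 with $\mu=0$, $K=\delta^{-8}$ and $E=\delta^{-3}T_\ell$. Its hypotheses follow from (7), from (c) for earlier stages, and from $T_\ell\le\omega$. For $C_1$ large enough, $K^{C_0}E<\delta^3$ and $K^{C_0}E^3\le\theta T_\ell^2$.

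Every non-zero entry of $u_i$ has magnitude at least $\delta^3$. Hence the support of $q_i$ contains that of $u_i$, and it has at most
$$\gamma-s'=2(N-1)r\tag{8}$$
further coordinates.

Let $\Psi_i$ be $\Phi_i$ with $\tau_{im}$ replaced by zero unless $i$ and $m$ lie in the same cluster. For the replaced terms $\lambda_i-\lambda_m\ge\theta$, so together they satisfy
$$\sum(\lambda_i-\lambda_m)\tau_{im}^2\lesssim\eta^2/\theta=\theta T_2^2.$$
Using $(X+Y)^2\le2X^2+2Y^2$ twice, we find that every $\gamma$-sparse $x$ with $\|x-u_i\|\le E$ satisfies
$$\Psi_i(q_i)\lesssim\Psi_i(x)+\theta T_{\max\{\ell,2\}}^2.\tag{9}$$

The weights $\lambda_i-\lambda_m$ in $\Psi_i$ are at most $k\theta$ on $V$ and at least $1/2$ on $V^\perp$. Call a cell *full* if it is contained in the support of $q_i$. If a cell $c$ is not full, evaluating $\Pi q_i$ at a missing coordinate gives
$$|\langle q_i,c\rangle|\le\sqrt s\,\|\Pi q_i\|\lesssim\Psi_i(q_i)^{1/2}.\tag{10}$$

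*Step 2: the first layer.* Let $\ell=1$. Let $m=(1,a',h)$ range over the other members of the cluster of $i$, and write $f_m=f_{a',h}$. Put $\xi_m=\tau_{im}$ if $m>i$, and $\xi_m=-y_{mi}$ if $m<i$. Then
$$\tfrac12\kappa^{-5}T_3\le|\xi_m|\le2\kappa^2T_3.$$
For $m>i$ this holds without the factors $1/2$ and $2$, by (7) and $T_3=\eta/(\delta\theta)$. For $m<i$ it then follows from (11) below, applied at stage $m$. Also, (a) shows that $y_{ji}=0$ for earlier $j$ in the other cluster.

The vector
$$x=u_i+\sum_m\xi_m\frac{f_m}{\langle f_m,u_m\rangle}$$
is $\gamma$-sparse and lies in $V$. Every term of $\Psi_i(x)$ indexed by layer 1 vanishes. Since $\|f_m-u_m\|\le2\delta$, the component of $x$ orthogonal to the cluster has norm $\lesssim\delta T_3=T_2$. Thus $\Psi_i(x)\lesssim\theta T_2^2$, and (9) gives $\Psi_i(q_i)\lesssim\theta T_2^2$.

The weights in $\Psi_i$ are at least $\delta\theta$ inside the cluster and at least $\theta$ outside it. This gives (c), together with
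$$|y_{im}-\xi_m|\lesssim\sqrt\delta\,T_3.\tag{11}$$
Consequently, $\langle q_i,f_m\rangle=y_{im}+\langle q_i-u_i,f_m-u_m\rangle$ has magnitude $\asymp T_3$. By (10), every $f_m$ is full. These cells exhaust the budget (8), which proves (a). Each $u_{2,a',h'}$ has weight $\pm\nu_2\delta^2/\sqrt2$ on $f_{a',h}$, and $\delta^2T_3=T_1$. This proves (b).

*Step 3: a competitor in later layers.* Let $\ell\ge2$. By (a), an earlier index $j$ can have $y_{ji}\ne0$ only in the following cases. To each such $j$ we assign a vector $\rho_j$.

| Earlier index $j$ | $\rho_j$ | Magnitude of $y_{ji}$ |
|---|---|---|
| $(\ell-1,a',h')$ with $a'\ne a$ | $c^+_j$ | $\asymp\delta T_\ell$ |
| $(\ell-2,a,h)$, if $\ell\ge3$ | $t_j$ | $\lesssim T_{\max\{\ell-2,2\}}$ |
| any earlier index in row $a$, if $\ell=2$ | $b_j$ | $\lesssim T_2$ |

Call the $2(N-1)$ indices in the first case *active*. Each $\rho_j$ is orthogonal to every $u_{j'}$ with $j'\le i$ and $j'\ne j$. In the last two cases, $\rho_j$ is supported inside the support of $u_i$. Therefore
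$$x=u_i-\sum_jy_{ji}\frac{\rho_j}{\langle\rho_j,u_j\rangle}\tag{12}$$
is $\gamma$-sparse, lies in $V$, and satisfies $x[j]=-y_{ji}$ for all $j<i$.

The denominators in (12) are at least $\delta/2$ in the first two cases and at least $1/2$ in the third. So $\|x-u_i\|\lesssim T_\ell$, and (9) gives $\Psi_i(q_i)\lesssim\theta T_\ell^2$. Since $\sqrt\theta=\delta^3$, we conclude that
$$\|q_i-u_i\|\lesssim T_\ell,\qquad |y_{ij}+y_{ji}|\lesssim\delta^3T_\ell\quad(j<i).\tag{13}$$
This proves (c).

*Step 4: the support is forced.* Let $j=(\ell-1,a',h')$ be active. By (13), $|y_{ij}|\asymp\delta T_\ell$. Expand
$$y_{ij}=\sum_c\langle q_i,c\rangle\langle u_j,c\rangle$$
over the at most seven cells of $u_j$, all of which lie in row $a'$. Cells with $|\langle u_j,c\rangle|\le\delta^2$ contribute $\lesssim\delta^2T_\ell$ by (13). Cells that are not full contribute $\lesssim\delta^3T_\ell$ by (10). Hence at least one of the following cells is full:

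- $c^+_{\ell-1,a',h'}$ or $c^-_{\ell-1,a',h'}$, of size $r$;
- $f_{a',h'}$, of size $2r$, if $\ell=2$;
- $g_{a',0}$ or $g_{a',1}$, of size $3r$, if $\ell=3$;
- $c^+_{\ell-3,a',h'}$ or $c^-_{\ell-3,a',h'}$, of size $r$, if $\ell\ge4$.

This holds for both values of $h'$, so $q_i$ uses at least $2r$ coordinates in every row $a'\ne a$. By (8), it uses exactly $2r$ in each such row and has no other extra coordinates. These coordinates must form two cells of size $r$, one for each $h'$.

Suppose that the cell for $(a',h')$ is $c^\pm_{\ell-3,a',h'}$, and let $j'=(\ell-3,a',h')$. The weight of $u_{j'}$ on this cell is $\asymp\delta$ times that of $u_j$, in magnitude. Hence $|y_{ij'}|\asymp\delta^2T_\ell$. But $y_{j'i}=0$ by Step 3, which contradicts (13). The cell is therefore $c^\pm_{\ell-1,a',h'}$, and (a) follows.

On this cell, $u_j$ has weight $\nu_{\ell-1}\delta/\sqrt2$ and $u_{\ell+1,a',h'}$ has weight $\pm\nu_{\ell+1}/\sqrt2$, where $\nu_{L+1}=1$. Together with (13), this gives
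$$1-\delta\le\frac{\delta\,|\langle q_i,u_{\ell+1,a',h'}\rangle|}{|y_{ji}|}\le1+\delta,\tag{14}$$
which proves (b).

*Step 5: uniformity.* In layer 1, the exponents depend only on the explicit bounds for $\xi_m$. By (14) and $L\delta\le1/2$, the bounds in (b) lose at most a factor 2 over all later layers.

For $\ell\ge4$, the non-active term of (12) has norm $\lesssim\delta T_\ell$, hence at most $T_\ell$. So the exponent in (c) depends only on that in (b). For $\ell=2,3$, the non-active terms involve only layer 1 and the index $(2,a,0)$, so they increase the exponent at most twice. All exponents are therefore universal. ∎

**The next stage fails.** Let $i=2NL+1$ and $R_0(x)=(P_ix)^\top\Sigma(P_ix)$. Let $R^*$ be the maximum of $R_0$ over $\gamma$-sparse unit vectors. We first show that the amplified errors have created a spurious direction with more variance than any weak PC.

Form the vector $x$ of (12) with $u^*=u_{L+1,1,0}$ in place of $u_i$, and with $y_j=\langle q_j,u^*\rangle$ in place of $y_{ji}$. The table in Step 3 applies with $\ell=L+1$. Thus $x\in V$ is $\gamma$-sparse, $\|x-u^*\|\lesssim T_{L+1}$, and $x[j]=-y_j$ for $j<i$.

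Take $K=\delta^{-8}$ and $E=\delta^{-3}T_L$. For $j<i$,
$$\langle q_j,x\rangle=\langle q_j-u_j,\,x-u^*\rangle=O(E^2).$$
So $v=P_ix$ satisfies
$$\|v\|^2=\|x\|^2+O^*(E^4),\qquad \|\Pi v\|=O^*(E^2),\qquad v[j]=-y_j+O^*(E^2)\quad(j<i).$$
Since $\lambda_j-1\ge\theta$ for $j<i$, formula (3) gives
$$R_0(x)\ge\|x\|^2+\theta\sum_{j<i}y_j^2-O^*(E^3).$$
For $C_1$ large enough, the last term is at most $\delta\theta T_L^2$. By Lemma 2(b) and (2),
$$R^*-1\gtrsim\theta T_L^2\ge\delta^{10}\omega^2.\tag{15}$$

The empirical objective differs from $R_0$ by $\lesssim\eta$ on unit vectors. Hence $R^*-R_0(q_i)\lesssim\eta\le\delta^{20}\omega^2$, and in particular $R_0(q_i)\ge1$.

Write $q_i=q'+q''$, where $q''$ is the restriction of $q_i$ to the coordinates of the weak PCs. By Lemma 2(a), no earlier estimate uses these coordinates. Since $q'$ is $\gamma$-sparse,
$$R_0(q_i)=R_0(q')+q''^\top\Sigma q''\le R^*\|q'\|^2+(1+k\Delta)\|q''\|^2.$$
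It follows that $(R^*-1-k\Delta)\|q''\|^2\lesssim\eta$. By (2) and (15), $\|q''\|^2\lesssim\delta^{10}$.

Also, $1\le R_0(q_i)\le(1+k\theta)\|P_iq_i\|^2$ and $\|P_i-P^0\|=O^*(E)$. Therefore $\sum_{j<i}q_i[j]^2\le k\theta+O^*(E)$. Combining the two bounds gives $\|U_k^\top q_i\|\le0.1$, and so
$$\mathrm{dist}(Q,U_k)\ge\|q_i-\Pi_{U_k}q_i\|\ge0.9.$$

**Small sample sizes.** It remains to treat $n<1/\Delta$, where a standard testing argument applies. Let $p=201k-1$, and let $e_1,\dots,e_p$ be the standard basis. Put
$$\Sigma_0=I+\sum_{j<k}(k+1-j)\Delta\,e_je_j^\top,\qquad \Sigma_m=\Sigma_0+\Delta\,e_me_m^\top\quad(k\le m\le p).$$
Each $\Sigma_m$ has the properties required in Theorem 1, with $u_k=e_m$.

We always have $\sum_m\|\Pi_Qe_m\|^2\le k$. So under $\Sigma_0$ there is an $m\ge k$ with $\mathbb E\|\Pi_Qe_m\|^2\le1/200$. For this $m$, the event $\|\Pi_Qe_m\|^2\le0.19$ has probability at least $0.97$ under $\Sigma_0$.

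The algorithm uses at most $kn$ samples, whose laws under $\Sigma_m$ and $\Sigma_0$ have Kullback–Leibler divergence at most $kn\Delta^2/4\le k\Delta/4$. By Pinsker's inequality, the same event has probability at least $0.9$ under $\Sigma_m$. On this event, $\mathrm{dist}(Q,U_k)\ge\|e_m-\Pi_Qe_m\|\ge0.9$. ∎

## 7. Conclusion

For exact projection deflation with equal sample sizes, $16\le s\le\gamma\le ks$ and $\Delta\le(ks)^{-C}$, we showed that the worst-case sample size is $\Delta^{-\Theta(ks/\gamma)}$, up to a logarithmic factor. Enlarging the sparsity budget removes the superpolynomial cost only when the budget is comparable to the total size of all $k$ supports. A spectral shift removes it with no extra budget. Whether the same tradeoff holds for the stochastic truncated power iteration, or with unequal block sizes, remains open.
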